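\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbX}{\mathbb X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{When Does Cross-Validation Find the Number of Clusters?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of the number of components of a Gaussian mixture by held-out likelihood. The mixtures have a common, possibly unknown, covariance matrix and are fitted by maximum likelihood. In any fixed dimension and for any true number of components, we prove that $V$-fold cross-validation is consistent if and only if $V=o(\ln\ln n)$. Thus ten-fold cross-validation, which is inconsistent for nested regular models, finds the true number of clusters. Leave-one-out, on the contrary, selects the largest candidate with probability tending to one. We also prove that the sample-splitting posterior of Ga\"iffas and Michel, followed by a vote, recovers both the number of clusters and the relevant variables among $e^{o(n)}$ candidates.
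\end{abstract}

\section{Introduction}

Our subject is the estimation of the number of clusters from an unlabelled i.i.d.\ sample $X_1,\dots,X_n$. In model-based clustering \cite{BR,CG}, one fits a Gaussian mixture with $K$ components for several values of $K$ and then chooses among the fits. When many variables are noise, the set $S$ of relevant variables has to be chosen too.

Two families of criteria are commonly used. The first penalizes the likelihood, and its ability to identify the true order has been studied in depth \cite{Keribin,GvH}. The second fits the mixtures on one part of the sample and compares their likelihoods on the rest. It contains the cross-validated likelihood of Smyth \cite{Smyth}. It also contains the procedure of Ga\"iffas and Michel \cite{GM}, which turns held-out likelihoods into a posterior distribution on $(K,S)$.

For the second family, the main guarantees are oracle inequalities for the density \cite{vdL,GM}. These do not say whether the selected $K$ is correct, since a mixture with too many components also estimates the density well. The theory of regular models suggests that it often is not. There, leave-one-out behaves like AIC \cite{Stone}, $V$-fold cross-validation overfits with positive limiting probability \cite{Zhang}, and consistency requires holding out almost the whole sample \cite{Shao}.

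We show that mixtures behave differently. First, we give a necessary and sufficient condition for $V$-fold cross-validation to identify the number of components: $V=o(\ln\ln n)$. Beyond this threshold the failure is complete. If $V/\ln\ln n\to\infty$, the largest candidate is selected with probability tending to one. Second, we prove that one split in fixed proportions is enough for consistency. We deduce that the posterior of \cite{GM}, with its original prior and a vote over splits, identifies $K$ and $S$ in high dimension.

Both effects come from the divergence of the likelihood ratio discovered by Hartigan \cite{Hartigan}; see also \cite{BC,LS}. A superfluous component has a growing number of almost independent locations to choose from, and it moves to the one where the noise is largest. This does enough damage to be visible on fresh data. However, when the folds are too small, deleting one of them no longer changes the chosen location, and cross-validation misses the damage.

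The closest earlier work is that of Shi and Drton \cite{SD}. They find the null distribution of the split likelihood ratio, whose drift is of order $\ln\ln n$, for testing homogeneity in a univariate Gaussian mixture. This is the simplest instance of the effect behind Theorem~\ref{thm:holdout}. Split likelihood ratio tests give confidence statements on the order in \cite{NFM}. Yang \cite{Yang} showed in regression that cross-validation can distinguish procedures with different rates without a dominant validation sample. To our knowledge, consistency for general order and dimension, the threshold on $V$, and the complete failure of leave-one-out are new.

\section{The procedures}

\subsection{Gaussian mixtures with a common covariance}

Let $\phi_{\mu,\Sigma}$ be the density of $N(\mu,\Sigma)$ on $\R^s$, $s\ge1$, and let $\phi_\mu=\phi_{\mu,I_s}$. We denote by $\cF_K$ the set of densities
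\[
f=\sum_{k=1}^K p_k\,\phi_{\mu_k,\Sigma},\qquad p_k\ge0,\quad \sum_k p_k=1,\quad \mu_k\in\R^s .
\]
The matrix $\Sigma$ ranges over one of four fixed shapes: a single known matrix, or all spherical, all diagonal, or all positive definite matrices. The diagonal shape is the one used in the experiments of \cite{GM}. No bound is put on the parameters.

The true density $f^*\in\cF_{K^*}$ is fixed, with $K^*$ distinct means $\mu_k^*$ and positive weights $p_k^*$. A \emph{fit} is any measurable choice of a maximizer of the likelihood over $\cF_K$, or an arbitrary element of $\cF_K$ if there is no maximizer. We write
\[
\Lambda_I(f)=\sum_{i\in I}\ln\frac{f}{f^*}(X_i),\qquad \Lambda=\Lambda_{\{1,\dots,n\}},\qquad
\cH^2(f,f^*)=1-\int\sqrt{ff^*}.
\]
Dividing by $f^*$ has no effect on the selection rules below.

\subsection{Choosing $K$}

Fix an integer $\bar K>K^*$. Let $V=V_n\ge2$ divide $n$, and partition $\{1,\dots,n\}$ into folds $J_1,\dots,J_V$ of equal size, independently of the data. Let $\hat f_{K,v}$ be the fit in $\cF_K$ computed without $J_v$. Cross-validation selects a maximizer $\hat K_{\rm cv}\in\{1,\dots,\bar K\}$ of
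\[
\CV_K=\sum_{v=1}^V\Lambda_{J_v}(\hat f_{K,v}).
\]
The case $V=n$ is leave-one-out.

For hold-out, the sample is split into $\bbX_1$ and $\bbX_2$, of sizes $n_1$ and $n_2$. The fits are computed on $\bbX_2$. Their log-likelihood ratios on $\bbX_1$ are denoted by $\mathrm{HO}_K$, and $\hat K_{\rm ho}$ maximizes $\mathrm{HO}_K$ over $K\le\bar K$.

\subsection{Choosing $K$ and $S$}

Suppose now that the observations lie in $\R^d$. For $\eta=(K,S)$, the model of \cite{GM} is a $K$-component mixture with common diagonal covariance on the coordinates in $S$, times a standard Gaussian on the others. Let $\hat f_\eta$ be its fit on $\bbX_2$. For $\lambda\in(0,1)$, their posterior on all $K\ge1$ and $S\subset\{1,\dots,d\}$ is
\[
\hat\pi_\lambda(\eta)\propto\pi(\eta)\prod_{X_i\in\bbX_1}\hat f_\eta(X_i)^\lambda,
\qquad \pi(K,S)\propto\frac{1}{K!\,\binom d{|S|}\,e^{|S|}} .
\]
The \emph{vote} uses a fixed number $Q\ge2$ of splits and draws one configuration from each posterior, independently given the data. It returns the rounded average $\hat K$ of the numbers of components, and the set $\hat S$ of variables that occur in more than half of the draws.

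\section{Main results}

\begin{Theorem}\label{thm:cv}
For every dimension $s$, each of the four shapes and every $f^*$ as above,
\[
\P(\hat K_{\rm cv}=K^*)\to1\qquad\text{if and only if}\qquad \frac{V}{\ln\ln n}\to0 .
\]
If $V/\ln\ln n\to\infty$, then $\P(\hat K_{\rm cv}=\bar K)\to1$ and, for $K^*<K\le\bar K$,
\begin{equation}\label{eq:cvlimit}
\frac{\CV_K}{\ln\ln n}\to\frac{s(K-K^*)}2\quad\text{in probability.}
\end{equation}
\end{Theorem}

By Jensen's inequality, $\E\,\CV_K\le0$ for every $V$. So \eqref{eq:cvlimit} says that the criterion tends to $+\infty$ in probability although its mean is nonpositive. The near unbiasedness of leave-one-out gives no information here about what it selects.

\begin{Theorem}\label{thm:holdout}
Let $n_2\to\infty$. If $(n_1/n_2)\ln\ln n_2\to\infty$, then $\P(\hat K_{\rm ho}=K^*)\to1$. If $(n_1/n_2)\ln\ln n_2\to a\in(0,\infty)$, then $\mathrm{HO}_{K^*+1}-\mathrm{HO}_{K^*}$ converges in law to $N(-as/2,\,as)$, and hold-out is inconsistent.
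\end{Theorem}

The held-out fraction may therefore tend to zero, whereas for regular models it must tend to one. The next result adds variable selection and needs no upper bound on $K$.

\begin{Theorem}\label{thm:posterior}
Let the coordinates in a fixed nonempty set $S^*$ follow a fixed mixture with $K^*$ components and common diagonal covariance, none of whose marginals is $N(0,1)$. Let the other coordinates be independent standard Gaussians, independent of these. Assume $n_1\asymp n_2$, $d\to\infty$ and $\ln d=o(n)$. Then, for every $\lambda\in(0,1)$,
\[
\hat\pi_\lambda(K=K^*,\,S\supset S^*)\to1,\qquad \max_{j\notin S^*}\hat\pi_\lambda(j\in S)\to0
\]
in probability, and the vote satisfies $\P(\hat K=K^*,\,\hat S=S^*)\to1$.
\end{Theorem}

These theorems rest on a description of the overfitted estimator, which gives in particular the following.

\begin{Theorem}\label{thm:mle}
Let $K>K^*$. Uniformly over the maximizers $\hat f$ of $\Lambda$ on $\cF_K$,
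\[
\frac{\Lambda(\hat f)}{\ln\ln n}\to\frac{s(K-K^*)}2,\qquad
\frac{n\,\cH^2(\hat f,f^*)}{\ln\ln n}\to\frac{s(K-K^*)}8\qquad\text{in probability.}
\]
\end{Theorem}

The second limit does not follow from the first. A component of weight $1/n$ placed on an outlier can raise the likelihood a great deal while changing $\cH^2$ by only $1/n$. We have to show that such components lose, by a constant factor, to components located well inside the sample.

All these results are asymptotic, for a fixed true mixture, and $\ln\ln n$ grows slowly. They concern global maximizers and exact posterior draws. We make no claim about local maxima found by EM or about the mixing time of a sampler. Theorem~\ref{thm:mle} is proved in Section~\ref{sec:mle} and the other three in Section~\ref{sec:selection}.

\section{Proof of Theorem~\ref{thm:mle}}\label{sec:mle}

Fix $K\ge K^*$ and put $m=K-K^*$, $L=\ln n$ and $\ell=\ln\ln n$. After an affine change of variables, which preserves the type of shape, the true covariance is $I_s$ and $\mu_1^*=0$. Let $P$ be the law of $X_1$. Norms and inner products of functions are those of $L^2(P)$. The constants $c,C$ do not depend on $n$ or $V$, and $n$ is always large. We write ``w.h.p.'' for ``with probability tending to one''. A quantity is \emph{negligible} if it is $O(L^{-A})$ for every $A$, w.h.p.\ when it is random.

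\subsection{Some preliminary tools}

We have $f^*=\phi_0e^{\psi}$, where $\psi$ is Lipschitz and $\psi\ge\ln p_1^*$. Let $\Pi$ be the convex hull of the true means. Since $\min_k|x-\mu_k^*|^2\le\dist(x,\Pi)^2+C$, we have $f^*(x)\ge c\,e^{-\dist(x,\Pi)^2/2}$. Put
\[
B=\{x:\dist(x,\Pi)\le R\},\qquad R^2=2L+2s\ell .
\]
This set is convex and lies in the ball of radius $2\sqrt L$. Moreover
\begin{equation}\label{eq:B}
nf^*\ge cL^{-s}\ \text{ on }B,\qquad nP(B^c)\to0 .
\end{equation}
So the sample lies in $B$ w.h.p. Let $\cI$ consist of $\{1,\dots,n\}$ and the complements of the folds.

We bound suprema by the Sobolev inequality $\sup|F|\le C\sum_{\beta\in\{0,1\}^p}\int|\partial^\beta F|$, valid on a cube of fixed size in $\R^p$. Together with H\"older's inequality it gives, for a smooth random function $H$ and any $a>1$,
\begin{equation}\label{eq:sobolev}
\E\sup_\theta e^{H(\theta)}\le C\sup_\theta\Big[\big(\E e^{aH(\theta)}\big)^{1/a}
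\Big(1+\max_{\beta\ne0}\big(\E|\partial^\beta H(\theta)|^q\big)^{1/q}\Big)^p\Big],\qquad q=\frac{pa}{a-1}\vee2 .
\end{equation}
The moments are bounded by Rosenthal's inequality: for independent centered variables,
\[
\E\Big|\sum\xi_i\Big|^q\le C_q\Big\{\Big(\sum\E\xi_i^2\Big)^{q/2}+\sum\E|\xi_i|^q\Big\}.
\]

Let $\cF_{K,n}$ be the set of $f\in\cF_K$ with $|\mu_k|\le2\sqrt L$ for all $k$, $c_0I_s\le\Sigma\le4LI_s$ and $\cH(f,f^*)\le L/\sqrt n$. Here $c_0>0$ is a small constant.

\begin{Lemma}\label{lem:crude}
W.h.p., for all $I\in\cI$, $\Lambda_I$ attains its maximum on $\cF_K$ and all its maximizers belong to $\cF_{K,n}$.
\end{Lemma}

\begin{proof}
One EM step does not decrease the likelihood, puts the means in the convex hull of the sample, and gives $\Sigma\le4LI_s$. A maximizer is a fixed point of this step. Components of weight zero can be put at the origin.

Unions of $K$ slabs form a Vapnik--Chervonenkis class. Hence, for a small constant $\delta$, w.h.p.\ no union of $K$ slabs of half-width $\delta$ contains more than $n/4$ observations. Let $\tau\le1$ be the least eigenvalue of $\Sigma$, and use the slabs through the means orthogonal to its eigenvector. Since $|I|\ge n/2$, we get $\Lambda_I(f)\le Cn+Cn\ln(1/\tau)-n\delta^2/(8\tau)$. This is negative for $\tau<c_0$, which proves existence and the bounds on the parameters.

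Under these bounds the Hellinger bracketing entropy at scale $x<1$ is $O(\ln(L/x))$. By the likelihood ratio inequality of \cite[Theorem~1]{WS}, the probability that $\Lambda_I(f)\ge0$ for some such $f$ with $\cH(f,f^*)>L/\sqrt n$ is at most $4e^{-cL^2}$. Sum over the at most $n+1$ sets $I$.
\end{proof}

The model with $K^*$ components is regular at $f^*$. Indeed, a score multiplied by $f^*$ has the form $\sum_kP_k\phi_{\mu_k^*}$ with polynomials $P_k$ of degree at most two. It vanishes only if every $P_k$ does, which forces the variations of $\Sigma$, of the means and of the weights to vanish in turn. So the Fisher information $\cJ$ is nonsingular.

Let $f_\alpha$ be the $K^*$-component mixture whose parameter differs from the true one by $\alpha/\sqrt n$. For $|\alpha|\le L$, the derivatives of order $j\ge1$ of $\ln f_\alpha(x)$ in $\alpha$ are bounded by $n^{-j/2}$ times a polynomial in $|x|$. Consequently, uniformly in this range,
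\begin{equation}\label{eq:regular}
\nabla^2_\alpha\Lambda(f_\alpha)=-\cJ+o_P(1),\qquad \Lambda(f_\alpha)\le O_P(1)-c|\alpha|^2 .
\end{equation}

\subsection{The gain from one additional component}

For a function $y\ge0$, define
\[
\Psi_I(y)=\sum_{i\in I}\big\{\ind B(X_i)\ln(1+y(X_i))-P(y\ind B)\big\},\qquad
\Phi(y)=nP\Big(\frac{y^2}{1+y}\ind B\Big).
\]
Let $\cY$ be the set of functions $y=w\phi_{\mu,\Sigma}/f^*$ with $w\ge0$, $|\mu|\le2\sqrt L$, $\|\Sigma-I_s\|\le L^{-2}$ and $\Phi(y)\le L^3$. The locations that matter are those in
\[
M=\{\mu:\ |\mu|\ge L^{1/4},\ \dist(2\mu,\Pi)\le R-L^{1/4}\}.
\]
Put $\gamma=1-1/(4Ks)$.

\begin{Lemma}\label{lem:one}
There is $c_1>0$ with the following property. Let $\Xi_I$ be the supremum of $\Psi_I+c_1\Phi$ over $\cY$, and let $\Xi_I'$ be the supremum restricted to $\mu\notin M$. Then, for each $I\in\cI$,
\[
\E e^{\gamma\Xi_I}\le\ell^CL^{s/2},\qquad \E e^{\gamma\Xi'_I}\le\ell^CL^{s/2-1/4}.
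\]
\end{Lemma}

\begin{proof}
\emph{Cells.} Let $y_0=w_0\phi_{\mu_0}/f^*$ with $|\mu_0|\le C\sqrt L$, and let $x_0$ be the projection of $2\mu_0$ on $B$. Put
\[
T(x)=\big(1,\ x-x_0,\ \ip{2\mu_0-x_0}{x_0-x},\ xx^\top/L\big),\qquad b^2=nf^*(x_0)y_0(x_0)^2 .
\]
The third entry of $T$ is nonnegative on $B$, by convexity. The cell with location $\mu_0$ and amplitude $b$ consists of the functions $y_\theta=y_0e^{\ip\theta T}$, with $\theta$ in a small cube of fixed size centered at $0$.

The function $f^*y_0^2$ is proportional to $\exp(-|x-2\mu_0|^2/2-\psi(x))$. Expanding the square around $x_0$ gives
\begin{equation}\label{eq:decay}
nf^*y_\theta^2\le Cb^2e^{-|T|/2}\quad\text{on }B .
\end{equation}
Both $\ln y_\theta$ and $\ln f^*$ are $C\sqrt L$-Lipschitz on $B$. Integrating over the part of $B$ within distance $L^{-1/2}$ of a point, we get
\begin{equation}\label{eq:point}
nf^*\frac{y_\theta^2}{1+y_\theta}\le CL^{s/2}\Phi(y_\theta)\quad\text{on }B .
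\end{equation}
If the cell meets $\cY$, then \eqref{eq:B} and \eqref{eq:point} show that $b\le L^C$. By \eqref{eq:decay}, $y_\theta\le L^Cb$ on $B$ throughout the cell. Then \eqref{eq:point} at $x_0$ gives $b^2\le L^C\Phi(y_\theta)$. Splitting the next integral at $|T|=C'\ell$, with $C'$ large, and using \eqref{eq:decay} beyond this level, we obtain for each $j$
\begin{equation}\label{eq:moments}
nP\Big(\frac{y_\theta^2}{1+y_\theta}|T|^j\ind B\Big)\le C_j\ell^j\,\Phi(y_\theta).
\end{equation}

\emph{The supremum over a cell.} Choose $a>1$ with $a\gamma<1$, and let $H(\theta)=\gamma(\Psi_I+c_1\Phi)(y_\theta)$. Since $(1+y)^{a\gamma}-1-a\gamma y\le-cy^2/(1+y)$, we have $\E e^{aH(\theta)}\le e^{-c\Phi(y_\theta)}$ if $c_1$ is small. For $\beta\ne0$ and $y=y_\theta$,
\[
|\partial^\beta\ln(1+y)|\le\frac{C|T|^{|\beta|}y}{1+y},\qquad
|\partial^\beta(\ln(1+y)-y)|+\Big|\partial^\beta\frac{y^2}{1+y}\Big|\le\frac{C|T|^{|\beta|}y^2}{1+y}.
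\]
By \eqref{eq:moments} and Rosenthal's inequality, the $L^q$ norms of the derivatives of $H$ are at most $\ell^C(1+\Phi(y_\theta))$. Thus \eqref{eq:sobolev} gives $\E\sup e^H\le\ell^C$.

For a given location, $O(\ell)$ cells cover the amplitudes between $L^{-C_0}$ and $L^C$. Take $C_0$ so large that $y_\theta\le1$ on $B$ and $\Phi(y_\theta)\le1$ in the lowest cell. Smaller amplitudes correspond to $ty_\theta$ with $t\le1$, and $\Psi_I(ty_\theta)$ is at most the positive part of $\sum_{i\in I}\{(y_\theta\ind B)(X_i)-P(y_\theta\ind B)\}$. This sum has bounded exponential moments, and \eqref{eq:sobolev} applies to it in the same way. So each location contributes at most $\ell^C$.

\emph{Counting locations.} The last entry of $T$ absorbs the variation of $\Sigma$. A grid of small fixed mesh covers the $\mu$ with $\dist(2\mu,B)\le1$ by $O(L^{s/2})$ locations. Only $O(L^{s/2-1/4})$ of them are needed outside $M$.

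Otherwise $2\mu=x+\tau\omega(x)$, where $x\in\partial B$, $\omega$ is the outer unit normal and $1\le\tau\le CR$. The map $\omega$ is $(1/R)$-Lipschitz, and the third entry of $T$ allows a small fixed relative change of $\tau$ within a cell. It therefore suffices to take $x$ in a net of $\partial B$ of small fixed mesh and $\tau$ in a geometric grid. This adds only $O(L^{(s-1)/2}\ell)$ locations.
\end{proof}

\subsection{Separating the components}

Let $\max_k|\mu_k^*|<r<r'$ be constants. Suppose that $f\in\cF_{K,n}$ has no mean with $r<|\mu_k|<r'$. Call a component \emph{outer} if $|\mu_k|\ge r'$, and let $f^{\rm in}$ be the weighted sum of the others. Write $h=\cH(f,f^*)$ and
\[
\frac f{f^*}=1+u+Y,\qquad u=\frac{f^{\rm in}}{f^*}-1,\qquad Y=\sum_{k\text{ outer}}y_k,\qquad y_k=\frac{p_k\phi_{\mu_k,\Sigma}}{f^*}.
\]
Let $j_0=K(K+1)/2$, $j_1=K+2j_0K$ and $\varepsilon=\max_{|\beta|\le j_1}|\int x^\beta(f^{\rm in}-f^*)|$. Let $H_\beta$ be the orthonormal Hermite polynomials and put $e_\beta=H_\beta\phi_0/f^*$, so that $\|e_\beta\|\le C$.

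\begin{Lemma}\label{lem:geometry}
If $r'$ is large enough in terms of $r$, then for large $n$ there are at most $m$ outer components, $\|\Sigma-I_s\|^{j_0}\le C\varepsilon\le C'h$, and
\begin{gather}
u=\sum_\beta a_\beta e_\beta,\qquad |a_\beta|\le C_r\varepsilon\,1000^{-|\beta|},\qquad |u(x)|\le C_r\varepsilon\,e^{|x|^2/1000},\label{eq:inner}\\
Y(x)f^*(x)\le C_r\,h\,e^{-r'^2/20}e^{-|x|^2/23}.\label{eq:outer}
\end{gather}
The constants do not depend on $r'$.
\end{Lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, any fixed moment of $f-f^*$ is $O(hL^C)$. So the moments of $f$ are bounded, and a second application shows that the moments of $f-f^*$ are $O(h)$. In particular $\Sigma$ and $\varepsilon$ are bounded.

\emph{The covariance.} We use Lindsay's moment matrices \cite{Lindsay}. Fix a unit vector $e$. Let $D(t)$ be the Hankel matrix of order $K+1$ of the formal moments of the law of $\ip e{X_1}$ deconvolved by $N(0,t)$. Its entries are polynomials in $t$, and it is positive definite for $t<1$.

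For $t=1+\tau^2>1$ it is not positive semidefinite. To see this, take a nonzero polynomial $q$ of degree at most $K$ that vanishes at the points $\ip e{\mu_k^*}$, and let $\xi\sim N(0,1)$. The moment functional of $D(t)$ annihilates $\E q(\cdot+\tau\xi)^2=\sum_j\tau^{2j}(\E q^{(j)}(\cdot+\tau\xi))^2/j!$, which is a sum of squares plus a positive constant.

Now $D(e^\top\Sigma e)$ is within $O(h)$ of the moment matrix of a positive measure with at most $K$ atoms. It is also within $O(\varepsilon)$ of such a matrix. These matrices are positive semidefinite and singular. Hence $e^\top\Sigma e\to1$. Since $\det D$ is a nonzero polynomial of degree at most $j_0$, we get $|e^\top\Sigma e-1|^{j_0}\le C\varepsilon$. Finitely many $e$ give $\|\Sigma-I_s\|^{j_0}\le C\varepsilon$ and $\Sigma\to I_s$. The mixing measure of $f$ then converges weakly to that of $f^*$, so at most $m$ components are outer.

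\emph{The inner part.} For $z\in\mathbb C^s$ let
\[
F(z)=e^{-z^\top\Sigma z/2}\int e^{z^\top x}(f^{\rm in}-f^*)
=\sum_{|\mu_k|\le r}p_ke^{z^\top\mu_k}-e^{z^\top(I_s-\Sigma)z/2}\sum_kp_k^*e^{z^\top\mu_k^*}.
\]
Replace $e^{z^\top(I_s-\Sigma)z/2}$ by the first $j_0$ terms of its series. The error is at most $C\varepsilon e^{C|z|+o(1)|z|^2}$. On each complex line through $0$, the remaining function solves a monic linear differential equation of order at most $j_1$, with constant coefficients bounded by $C_r$. Its initial values are $O(\varepsilon)$, so it is bounded by $C_r\varepsilon e^{C_r|z|}$.

It follows that, for any fixed $\delta>0$, the generating function $e^{z^\top(\Sigma-I_s)z/2}F(z)=\sum_\beta a_\beta z^\beta/\sqrt{\beta!}$ is bounded by $C_{r,\delta}\,\varepsilon e^{\delta|z|^2}$. Cauchy's estimates give $|a_\beta|\le C_{r,\delta}\,\varepsilon(2e\delta)^{|\beta|/2}$. The pointwise bound in \eqref{eq:inner} follows from Cauchy--Schwarz and Mehler's formula.

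\emph{The outer part.} For an outer component, let $A=\{x:\ip x{\mu_k}\ge|\mu_k|^2\}$. Then $P(A)\le e^{-2|\mu_k|^2/5}$, and
\[
p_k/2\le\Big|\int_A(f-f^*)\Big|+|P(u\ind A)|\le Ch^2+(Ch+C_r\varepsilon)e^{-|\mu_k|^2/5}\le C_r(h+\varepsilon)e^{-|\mu_k|^2/10}.
\]
The last step uses $h\le L/\sqrt n$ and $|\mu_k|^2\le4L$. On the other hand, $\varepsilon\le Ch+C\sum_{\rm outer}p_k|\mu_k|^{j_1}$. For large $r'$ these two bounds give $\varepsilon\le Ch$ and $p_k\le C_rhe^{-|\mu_k|^2/10}$. Then \eqref{eq:outer} follows from $|\mu|^2/20+|x-\mu|^2/3\ge|x|^2/23$.
\end{proof}

In particular $|u|\le n^{-2/5}$ on $B$. Also $y_k\in\cY$, because $y_k\le|f/f^*-1|+|u|$ gives $\Phi(y_k)\le C_rnh^2$.

\begin{Lemma}\label{lem:reduction}
Each $f\in\cF_{K,n}$ has a decomposition as above such that, w.h.p., for all $f\in\cF_{K,n}$ and $I\in\cI$,
\begin{equation}\label{eq:reduction}
\Lambda_I(f)+c\,nh^2\le\sum_{k\ \rm outer}\big\{\Psi_I(y_k)+c_1\Phi(y_k)\big\}+C\zeta^2 ,
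\end{equation}
where $\zeta=O_P(1)$ depends on neither $f$ nor $I$.
\end{Lemma}

\begin{proof}
First fix $r$ and $r'$. On $B$,
\[
\ln(1+u+Y)\le\sum_k\ln(1+y_k)+u+|u|Y-\frac{u^2}{3(1+Y)^2}.
\]
We sum over $i\in I$ and bound the last three terms. Let
\[
\zeta=\sum_\beta1000^{-|\beta|}\max_{I\in\cI}\Big|n^{-1/2}\sum_{i\in I}(e_\beta(X_i)-Pe_\beta)\Big| .
\]
Bounding the largest squared fold sum by the sum of all of them shows that $\E\zeta\le C$. Since $Pu=-PY$, we have $\sum_{I}u(X_i)\le C_r\sqrt n\,\varepsilon\zeta-|I|PY$. By \eqref{eq:inner}, \eqref{eq:outer} and the law of large numbers for $e^{-|x|^2/30}/f^*$, we have $\sum_I(|u|Y)(X_i)\le C_re^{-r'^2/20}nh^2$.

On the unit ball, $Y=o(1)$ and the functions $u/\varepsilon$ lie in a fixed compact set of continuous functions. This set can be taken not to contain $0$: its elements are analytic, and by the definition of $\varepsilon$ one of the coefficients $a_\beta/\varepsilon$ with $|\beta|\le j_1$ is bounded away from zero. Each $I\in\cI$ contains the first $\lfloor V/2\rfloor$ folds or all the others. The uniform law of large numbers on these two index sets gives $\sum_I(u^2/(1+Y)^2)(X_i)\ge c_rn\varepsilon^2$. Altogether,
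\[
\Lambda_I(f)\le\sum_k\Psi_I(y_k)-\tfrac n2P(Y\ind{B^c})-c_rn\varepsilon^2+C_r\zeta^2+C_re^{-r'^2/20}nh^2 .
\]
Since $nh^2\le C_rn\varepsilon^2+C\sum_k\Phi(y_k)+CnP(Y\ind{B^c})$, this proves \eqref{eq:reduction} when $r'$ is large in terms of $r$.

Finally, choose $r_0<\dots<r_{K+1}$, each large in terms of the preceding one. For each $f$, one of the intervals $(r_j,r_{j+1})$ contains no $|\mu_k|$.
\end{proof}

\subsection{A Gaussian approximation for locations in $M$}

From now on $m\ge1$, and the locations are within a bounded distance of $M$. Let $v_\mu$ be the function $\phi_\mu/f^*$ normalized in $L^2(P)$. The densities $q_\mu=v_\mu^2f^*\propto\exp(-|x-2\mu|^2/2-\psi(x))$ form an exponential family. For every $\mu\in\R^s$,
\begin{equation}\label{eq:q}
ce^{-|x-2\mu|^2}\le q_\mu(x)\le Ce^{-|x-2\mu|^2/4}.
\end{equation}
So their covariance matrices $\Gamma_\mu$ lie between $cI_s$ and $CI_s$, which gives
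\begin{equation}\label{eq:corr}
e^{-C|\mu-\mu'|^2}\le\ip{v_\mu}{v_{\mu'}}\le e^{-c|\mu-\mu'|^2}.
\end{equation}
Each derivative of $v_\mu$ in $\mu$ equals $v_\mu$ times a polynomial in $x-2\mu$ with bounded coefficients. Moreover $\ip{\nabla v_\mu}{v_\mu}=0$ and $\ip{\nabla^2v_\mu}{v_\mu}=-\Gamma_\mu$.

The definition of $M$ ensures that
\begin{equation}\label{eq:negl}
Pv_\mu,\qquad \|v_\mu\ind{B^c}\|,\qquad n^{-1/2}\sup_Bv_\mu\qquad\text{are negligible.}
\end{equation}
The first claim follows from $\|\phi_\mu/f^*\|^2\ge e^{|\mu|^2-C|\mu|}$, and the second from \eqref{eq:q}. For the third, write $v_\mu^2/n=q_\mu/(nf^*)$. Where $|x-2\mu|\ge L^{1/4}/2$, use \eqref{eq:B} and \eqref{eq:q}. Elsewhere $nf^*(x)\ge e^{cL^{3/4}}$.

Put $Z(v)=n^{-1/2}\sum_{i\le n}\{(v\ind B)(X_i)-P(v\ind B)\}$. Uniformly in $\mu$ and in the polynomials $p$ of any fixed degree,
\begin{equation}\label{eq:Z}
|Z(pv_\mu)|\le(1+o_P(1))\sqrt{s\ell}\,\|pv_\mu\| .
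\end{equation}
To prove this, parametrize $pv_\mu/\|pv_\mu\|$ by $\mu$ and the normalized coefficients of $p$ in $x-2\mu$. This takes $O(L^{s/2})$ cubes. Apply \eqref{eq:sobolev} to $H=\sqrt{s\ell}\,Z(pv_\mu)/\|pv_\mu\|$. By \eqref{eq:negl}, $\E e^{aH}\le\exp\{(a^2+o(1))s\ell/2\}$, and the derivatives of $H$ have $L^q$ norms $O(\sqrt\ell)$. Markov's inequality gives $\sup H\le(1+a+o(1))s\ell/2$ w.h.p. Now let $a\downarrow1$.

For $|\alpha|\le L$ and $0\le t_k\le L$, let $\Sigma_\alpha$ be the common covariance of $f_\alpha$ and define
\[
f_\theta=\Big(1-\sum_{k=1}^mw_k\Big)f_\alpha+\sum_{k=1}^mw_k\phi_{\mu_k,\Sigma_\alpha},\qquad
w_k=\frac{t_kPv_{\mu_k}}{\sqrt n},\qquad U=\sum_{k=1}^mt_kv_{\mu_k}.
\]
We use the coordinates $\theta=(\alpha,t_1,\dots,t_m,\sqrt\ell\mu_1,\dots,\sqrt\ell\mu_m)$. We have the identity
\begin{equation}\label{eq:factor}
\frac{f_\theta}{f^*}=\frac{f_\alpha}{f^*}(1+z_\theta),\qquad
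z_\theta=n^{-1/2}\Big(U-PU+\sum_kt_k\chi_kv_{\mu_k}\Big),
\end{equation}
where $\chi_k=\phi_{\mu_k,\Sigma_\alpha}f^*/(\phi_{\mu_k}f_\alpha)-1$. On $B$, $\chi_k$ and its derivatives in $\theta$ are $O(n^{-1/2}L^C)$. It follows that
\begin{equation}\label{eq:expansion}
\Lambda(f_\theta)=\Lambda(f_\alpha)+Z(U)-\tfrac12\|U\|^2+\text{remainder},
\end{equation}
where the remainder and its derivatives of any fixed order are uniformly negligible.

Indeed, the terms $\chi_k$ contribute at most $L^C\sum_k(Pv_{\mu_k}+n^{-1/2}|Z(v_{\mu_k})|)$ to $\sum_iz_\theta(X_i)$. The quantity $\sqrt nP(U\ind{B^c})$ is negligible by Cauchy--Schwarz. The empirical mean of a product of two of the functions $v_\mu\ind B$, or of their derivatives, has negligible variance by \eqref{eq:negl}. By the Sobolev inequality on $L^C$ cubes, its deviation from its mean is uniformly negligible. Finally, $z_\theta$ and its derivatives are negligible on $B$, which disposes of the cubic remainder of the logarithm.

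The last tool is a coupling. Let $\cT$ be a set of at most $L^C$ unit vectors $U/\|U\|$, obtained from an $L^{-10}$-net of the parameters $t/|t|$ and $\mu_k\in M$. By \eqref{eq:Z}, moving to the net changes $Z$ by at most $L^{-9}$. We add to $\cT$ the vectors $v_\mu$ for a set of $cL^{s/2}\ell^{-s}$ points of $M$ at mutual distance at least $\ell$.

Yurinskii's theorem \cite[Chapter~10]{Pollard} couples a sum of independent centered vectors $\xi_i\in\R^N$ with a Gaussian vector of the same covariance. Their distance exceeds $3\delta$ with probability at most $C\beta(1+|\ln\beta|/N)$, where $\beta=N\delta^{-3}\sum\E|\xi_i|^3$. By \eqref{eq:negl}, $\beta$ is negligible here for $\delta=L^{-6}$, and so are the effects of truncation and centering. So there is a centered Gaussian process $G$ on $\cT$, with covariance $\ip e{e'}$, such that
\begin{equation}\label{eq:coupling}
\max_{e\in\cT}|Z(e)-G(e)|\le L^{-5}\quad\text{w.h.p.}
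\end{equation}

\subsection{End of the proof}

\begin{Lemma}\label{lem:structure}
We have $\max_{\cF_K}\Lambda=(ms/2+o_P(1))\ell$. For each fixed $g\ge0$, w.h.p.\ every $f\in\cF_{K,n}$ with $\Lambda(f)\ge\max\Lambda-g$ is of the form $f_\theta$ with $\mu_k\in M$. Uniformly over these $f$, in probability,
\begin{equation}\label{eq:structure}
\frac{|\alpha|}{\sqrt\ell}\to0,\qquad \frac{t_k}{\sqrt{s\ell}}\to1,\qquad \frac{Z(v_{\mu_k})}{\sqrt{s\ell}}\to1,\qquad \min_{k\ne k'}|\mu_k-\mu_{k'}|\to\infty .
\end{equation}
\end{Lemma}

\begin{proof}
Divide the $\ell$-separated points into $m$ groups of comparable size. Their correlations are at most $e^{-c\ell^2}$. By Slepian's lemma and \eqref{eq:coupling}, each group contains a point $\mu_k$ with $Z(v_{\mu_k})\ge(1-o_P(1))\sqrt{s\ell}$. Taking $\alpha=0$ and $t_k=\sqrt{s\ell}$ in \eqref{eq:expansion} gives $\max\Lambda\ge(ms/2-o_P(1))\ell$.

Suppose that $f$ has fewer than $m$ outer components, or has one outside $M$. Lemmas~\ref{lem:one} and~\ref{lem:reduction} give $\Lambda(f)\le\gamma^{-1}(ms/2-1/4+o_P(1))\ell$, which is too small by the choice of $\gamma$. So $f$ has $m$ outer components, all in $M$, and $K^*$ others whose parameters converge to the true ones.

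The same lemmas give $nh^2\le C\ell$. By regularity and Lemma~\ref{lem:geometry}, $|\alpha|\le C\sqrt\ell$. Next, $\Phi(y_k)\le C\ell$. This quantity increases with $t_k$ and is equivalent to $t_k^2$ for $t_k\le L$, so $t_k\le C\sqrt\ell$. Thus \eqref{eq:expansion} applies:
\[
\Lambda(f)=\Lambda(f_\alpha)+\frac12\sum_k\Big\{Z(v_{\mu_k})^2-\big(t_k-Z(v_{\mu_k})\big)^2\Big\}-\sum_{k<k'}t_kt_{k'}\ip{v_{\mu_k}}{v_{\mu_{k'}}}+o_P(1).
\]
By \eqref{eq:regular} and \eqref{eq:Z}, this is at most $(ms/2+o_P(1))\ell$. Matching the lower bound forces \eqref{eq:structure}, in view of \eqref{eq:corr}.
\end{proof}

The first limit of Theorem~\ref{thm:mle} is now proved. For the second, \eqref{eq:structure} gives $\|U\|^2\sim ms\ell$. By \eqref{eq:factor}, the contribution of $B$ to $n\cH^2(\hat f,f^*)$ is $\|U\|^2/8+o_P(\ell)$. The contribution of $B^c$ is at most $nP(B^c)+n\int_{B^c}\hat f$. This tends to zero by \eqref{eq:B} and \eqref{eq:negl}, since $\hat f\le2f^*(1+U/\sqrt n)$ on $\{|x|\le L\}$ and $\hat f$ has mass at most $e^{-cL^2}$ elsewhere. \qed

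\section{Proofs of Theorems~\ref{thm:cv}, \ref{thm:holdout} and~\ref{thm:posterior}}\label{sec:selection}

For $K<K^*$ we have $\inf_{f\in\cF_K}\cH(f,f^*)>0$. Otherwise a weak limit would represent $f^*$ with fewer than $K^*$ components, contradicting identifiability.

\subsection{Cross-validation with few folds}

Assume $V=o(\ell)$. By convexity of the exponential, and since $\hat f_{K,v}$ is independent of the fold $J_v$,
\[
\E\exp\Big(\frac{\CV_K}{2V}\Big)\le\frac1V\sum_v\E\exp\Big(-\frac nV\cH^2(\hat f_{K,v},f^*)\Big).
\]
The right side tends to zero for $K<K^*$. It also does for $K>K^*$, by Theorem~\ref{thm:mle} applied to a sample of size $n-n/V$. So $\CV_K/V\to-\infty$ in probability for $K\ne K^*$.

For $K=K^*$ there is no outer component. By \eqref{eq:reduction}, w.h.p.\ all the fits are of the form $f_\alpha$ with $|\alpha|\le C\zeta$. If $\dot l$ denotes the score at $f^*$, Taylor's formula gives
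\[
|\CV_{K^*}|\le C\zeta\sum_v\Big|n^{-1/2}\sum_{i\in J_v}\dot l(X_i)\Big|+O_P(1)=O_P(\sqrt V).
\]
Hence $\P(\hat K_{\rm cv}=K^*)\to1$.

\subsection{Isolation of the highest peak}

Let $K>K^*$. Let $\hat f=f_{\hat\theta}$ be a fit on the whole sample, chosen as a symmetric function of the observations.

\begin{Lemma}\label{lem:peak}
There are $c_2,C_2>0$ such that, for each fixed $g>0$, the following event has probability at least $e^{-C_2g}-o(1)$. Every $f\in\cF_{K,n}$ with $\Lambda(f)\ge\Lambda(\hat f)-g$ can be written $f_\theta$ with
\begin{equation}\label{eq:peak}
c_2|\theta-\hat\theta|^2\le\Lambda(\hat f)-\Lambda(f).
\end{equation}
\end{Lemma}

\begin{proof}
Lemma~\ref{lem:structure} applies to $f$ and $\hat f$. Put $e(f)=U/\|U\|=m^{-1/2}\sum_kv_{\mu_k}+o_P(1)$.

\emph{Local concavity.} Suppose that $\|e(f)-e(\hat f)\|\le\delta_0$, for a small constant $\delta_0$. Take inner products with $v_{\hat\mu_k}$ and use \eqref{eq:corr} and the separation in \eqref{eq:structure}. After relabelling, $|\mu_k-\hat\mu_k|\le C\sqrt{\delta_0}$.

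On the space of functions $pv_{\hat\mu_k}$ with $\deg p\le2$, the linear form $Z$ has norm at most $(1+o_P(1))\sqrt{s\ell}$, by \eqref{eq:Z}. It nearly attains this value at $v_{\hat\mu_k}$. Therefore $Z(\nabla v_{\hat\mu_k})=o_P(\sqrt\ell)$ and $Z(\nabla^2v_{\hat\mu_k})=-\sqrt{s\ell}\,\Gamma_{\hat\mu_k}+o_P(\sqrt\ell)$.

By \eqref{eq:expansion} and \eqref{eq:q}, the Hessian of $\theta\mapsto\Lambda(f_\theta)$ at $\hat\theta$ is block diagonal up to $o_P(1)$, with blocks $-\cJ$, $-I_m$ and $-s\Gamma_{\hat\mu_k}$. By \eqref{eq:Z} and \eqref{eq:structure}, it changes by at most $C\sqrt{\delta_0}+o_P(1)$ on the segment from $\hat\theta$ to $\theta$. The gradient vanishes at $\hat\theta$, so \eqref{eq:peak} holds if $\delta_0$ is small.

\emph{Distant peaks.} We use a shift argument for Gaussian maxima; a similar one appears in \cite{BDGR}. Write $G(e)=\ip\xi e$, with $\xi$ standard Gaussian on the span of $\cT$, and let $\hat e$ be the maximizer of $G$. Let $A_e$ be the set of $\xi$ for which $e$ is the unique maximizer. For $\kappa>0$ the sets $A_e+\kappa e\subset A_e$ are disjoint, and on their union
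\begin{equation}\label{eq:margin}
G(\hat e)-G(e)\ge\kappa(1-\ip e{\hat e})\qquad\text{for all }e\in\cT .
\end{equation}
This union has probability $\E\exp(-\kappa\max G-\kappa^2/2)\ge\exp(-C\kappa\sqrt\ell-\kappa^2/2)$, since $\ln|\cT|\le C\ell$. Take $\kappa=C'g/\sqrt\ell$.

Let $\Lambda_0=\max_{|\alpha|\le L}\Lambda(f_\alpha)$. Choosing $U=G(\hat e)\hat e$ in \eqref{eq:expansion} gives $\Lambda(\hat f)\ge\Lambda_0+G(\hat e)^2/2-o_P(1)$. If $e\in\cT$ approximates $e(f)$, then $\Lambda(f)\le\Lambda_0+G(e)_+^2/2+o_P(1)$. Since $G(\hat e)\ge c\sqrt\ell$ w.h.p., we get $G(\hat e)-G(e)\le Cg/\sqrt\ell$. Now \eqref{eq:margin} gives $\|e-\hat e\|^2\le2C/C'$. The same holds for $\hat f$. For large $C'$ it follows that $\|e(f)-e(\hat f)\|\le\delta_0$.
\end{proof}

\subsection{Cross-validation with many folds}

For any $K$, let $\hat f$ be the fit on the whole sample and put $\Delta_v=\Lambda_{J_v}(\hat f)-\Lambda_{J_v}(\hat f_{K,v})$. The optimality of the two fits gives
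\begin{equation}\label{eq:delta}
0\le\Lambda(\hat f)-\Lambda(\hat f_{K,v})\le\Delta_v,\qquad \CV_K=\Lambda(\hat f)-\sum_v\Delta_v .
\end{equation}
Now let $K>K^*$, assume that $\sigma^2=\ell/V$ is bounded, and fix $g>0$. We treat small and large $\Delta_v$ separately.

Conditionally on the unordered sample, $\hat\theta$ is fixed and each fold is drawn without replacement. So, for numbers $a_i$ attached to the observations by a symmetric rule, $\sum_{i\in J_v}a_i$ has conditional mean $V^{-1}\sum_ia_i$ and conditional variance at most $V^{-1}\sum_ia_i^2$. Bernstein's inequality also holds with this variance bound, by \cite[Theorem~4]{Hoeffding}.

\emph{Folds with $\Delta_v<g$.} On the event of Lemma~\ref{lem:peak}, \eqref{eq:delta} gives $\hat f_{K,v}=f_\theta$ with $c_2|\theta-\hat\theta|^2\le\Delta_v$. Let $N_v$ be the supremum of $|\nabla_\theta\Lambda_{J_v}(f_\theta)|$ on the cube of half-side $\sqrt{g/c_2}$ around $\hat\theta$. Then $\Delta_v\le N_v|\theta-\hat\theta|$, so $\Delta_v\le N_v^2/c_2$.

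By \eqref{eq:Z}, \eqref{eq:factor} and \eqref{eq:expansion}, w.h.p.\ we have on this cube, for each fixed $\beta\ne0$,
\[
|\partial^\beta\Lambda(f_\theta)|\le C\sqrt\ell,\qquad \sum_i\big(\partial^\beta\ln f_\theta(X_i)\big)^2\le C .
\]
The Sobolev inequality then bounds the conditional mean of $N_v^2$ by $C_g(\ell/V^2+1/V)$. So these folds contribute $O_P(1)$ to $\sum_v\Delta_v$.

\emph{Folds with $\Delta_v\ge g$.} We claim that, if $g\ge C\sigma^2$, there are events $\Omega_n$ of probability tending to one such that
\begin{equation}\label{eq:jumps}
\E\Big[\ind{\Omega_n}\sum_v\Delta_v\ind{\Delta_v\ge g}\Big]\le\frac{C\ell}g\,e^{-cg^2/\sigma^2}+o(1).
\end{equation}
Write $\Delta_v=A_v+A_v'$, with $A_v=\Lambda_{J_v}(\hat f)$ and $A_v'=-\Lambda_{J_v}(\hat f_{K,v})$. Then
\[
\Delta_v\ind{\Delta_v\ge g}\le2A_v\ind{A_v\ge g/2}+2A_v'\ind{A_v'\ge g/2}.
\]
W.h.p.\ the numbers $a_i=\ln(\hat f/f^*)(X_i)$ are negligible, and their sum and their sum of squares are at most $C\ell$. In that case, conditionally on the unordered sample,
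\begin{equation}\label{eq:tail}
\P(A_v\ge x)\le e^{-cx^2/\sigma^2}+e^{-xL^2}\qquad\text{for }x\ge g/2 .
\end{equation}
Integrating and summing over the $V=\ell/\sigma^2\le n$ folds gives the bound in \eqref{eq:jumps}.

For $A'_v$ we condition instead on the observations indexed by $I=J_v^c$. Let $h_v=\cH(\hat f_{K,v},f^*)$. By Lemmas~\ref{lem:crude} and~\ref{lem:reduction}, the events
\[
\big\{\hat f_{K,v}\in\cF_{K,n},\ nh_v^2\le C(\Xi_I+\ell)\big\}
\]
hold for all $v$ w.h.p., and each depends only on the observations indexed by $I$. We may also insert $\ind B$ in the summands of $A_v'$.

On such an event, $\ind B\ln(\hat f_{K,v}/f^*)\ge-n^{-1/3}$ by Lemma~\ref{lem:geometry}. This function has second moment at most $Ch_v^2$. Its mean is at least $-Ch_v^2-\int_{B^c}\hat f_{K,v}\ge-C(h_v^2+1/n)$. If $\Xi_I\le2s\ell$, the one-sided Bernstein inequality therefore gives \eqref{eq:tail} for $A'_v$. Otherwise we use $A'_v\ind{A'_v\ge g/2}\le2A_v'^2/g$. The total contribution of this last case is at most $Cg^{-1}\max_I\E[\Xi_I^2\ind{\Xi_I>2s\ell}]$, which tends to zero by Lemma~\ref{lem:one}. This proves \eqref{eq:jumps}.

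\emph{Conclusion.} Suppose that $V/\ell\to\infty$. For each fixed $g$, the right side of \eqref{eq:jumps} is $o(\ell)$. So, for every $\delta>0$, $\liminf\P(\sum_v\Delta_v\le\delta\ell)\ge e^{-C_2g}$. Letting $g\downarrow0$ gives $\sum_v\Delta_v=o_P(\ell)$, and \eqref{eq:cvlimit} follows from Theorem~\ref{thm:mle}. For any $V$, \eqref{eq:delta} also gives
\begin{equation}\label{eq:others}
\max_{K<\bar K}\CV_K\le\max_{\cF_{\bar K-1}}\Lambda\le\Big(\frac{s(\bar K-1-K^*)}2+o_P(1)\Big)\ell .
\end{equation}
Hence $\P(\hat K_{\rm cv}=\bar K)\to1$.

Suppose only that $V\ge a\ell$ along a subsequence, with $a>0$, and take $K=\bar K$. By \eqref{eq:jumps}, the folds with $\Delta_v\ge g$ contribute more than $\ell/4$ with probability at most $Cg^{-1}e^{-cag^2}+o(1)$. For a large fixed $g$, this is less than $e^{-C_2g}/2$. So, with probability at least $e^{-C_2g}/2-o(1)$, we have $\CV_{\bar K}\ge\max_{\cF_{\bar K}}\Lambda-\ell/3$, and then $\hat K_{\rm cv}=\bar K$ by \eqref{eq:others}. This completes the proof of Theorem~\ref{thm:cv}. \qed

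\subsection{Proof of Theorem~\ref{thm:holdout}}

Put $\rho=n_1/n_2$ and apply Section~\ref{sec:mle} to $\bbX_2$, so that $\ell=\ln\ln n_2$. The fit with $K^*$ components is $f_\alpha$ with $\alpha=O_P(1)$. Therefore
\begin{equation}\label{eq:hotrue}
\mathrm{HO}_{K^*}=O_P(\rho+\sqrt\rho).
\end{equation}
For $K\ne K^*$, the fit is w.h.p.\ at squared Hellinger distance at least $c\ell/n_2$ from $f^*$, and then $\E[e^{\mathrm{HO}_K/2}\mid\bbX_2]\le e^{-c\rho\ell}$. If $\rho\ell\to\infty$, this gives $\mathrm{HO}_K\le-c\rho\ell$ w.h.p., while $\mathrm{HO}_{K^*}=o_P(\rho\ell)$. Consistency follows.

If $\rho\ell\to a$, then $\mathrm{HO}_{K^*}\to0$ in probability and $\bbX_1$ lies in $B$ w.h.p. For $K=K^*+1$, use \eqref{eq:factor} and \eqref{eq:structure}. The factor $f_\alpha/f^*$ contributes $O_P(\sqrt\rho|\alpha|+\rho|\alpha|^2)=o_P(1)$. Given $\bbX_2$, the terms $\ind B\ln(1+z_\theta)$ evaluated on $\bbX_1$ are independent and uniformly negligible. Their sum has mean $-\rho\|U\|^2/2+o_P(1)$ and variance $\rho\|U\|^2+o_P(1)$. Since $\rho\|U\|^2\to as$, Lindeberg's theorem concludes. \qed

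\subsection{Proof of Theorem~\ref{thm:posterior}}

Let $\eta^*=(K^*,S^*)$ and $s=|S^*|$, and let $f^*$ now denote the density on $\R^d$. Put
\[
R_\eta=\prod_{X_i\in\bbX_1}\frac{\hat f_\eta}{f^*}(X_i),\qquad W(A)=\sum_{\eta\in A}\frac{\pi(\eta)}{\pi(\eta^*)}R_\eta^\lambda .
\]
We have $\hat\pi_\lambda(A)\le W(A)/R_{\eta^*}^\lambda$, and $\ln R_{\eta^*}=O_P(1)$ by \eqref{eq:hotrue}. So it suffices to bound $W$. H\"older's inequality gives
\begin{equation}\label{eq:renyi}
\E R_\eta^\lambda\le\E\exp\big\{-2\min(\lambda,1-\lambda)\,n_1\cH^2(\hat f_\eta,f^*)\big\}\le1 .
\end{equation}

If $K<K^*$ or $S\not\supset S^*$, passing to the marginal on $S^*$ shows that $\cH^2(\hat f_\eta,f^*)\ge c$. These configurations contribute at most $Cd^se^{-cn}\to0$ to $\E W$.

The configurations with a given $K$, $S\supset S^*$ and $|S|=s+k$ have total relative prior weight
\[
\omega_{K,k}=\frac{K^*!}{K!}\binom{s+k}ke^{-k}.
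\]
These weights are summable and do not depend on $d$. For such a configuration, the fit and the ratio $R_\eta$ involve only the coordinates in $S$. Up to their order, these follow a $K^*$-component mixture on $\R^{s+k}$ that depends only on $k$. For fixed $K>K^*$ and $k$, Theorem~\ref{thm:mle} shows that the middle term of \eqref{eq:renyi} tends to zero, uniformly in $S$. Dominated convergence gives $\E W(K>K^*,\,S\supset S^*)\to0$, which proves the first claim. Summability also shows that a posterior draw has $|S|=O_P(1)$.

For $j\notin S^*$, let $W_j=W(K=K^*,\,S\supset S^*\cup\{j\})$. Since $\E R_\eta=1$, Minkowski's inequality gives
\[
\big(\E W_j^{1/\lambda}\big)^\lambda\le\sum_k\frac k{d-s}\,\omega_{K^*,k}\le\frac Cd .
\]
Hence $\E\max_jW_j^{1/\lambda}\le Cd^{1-1/\lambda}\to0$, which proves the second claim.

Finally, w.h.p.\ all $Q$ draws have $K=K^*$ and contain $S^*$. Given the data and one draw $S$, another draw contains an element of $S\setminus S^*$ with probability at most $|S|\max_{j\notin S^*}\hat\pi_\lambda(j\text{ is selected})=o_P(1)$, where $\hat\pi_\lambda$ is the posterior of that other split. So w.h.p.\ no noise variable receives two votes, and $(\hat K,\hat S)=(K^*,S^*)$. \qed

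\end{document}
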